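# Solution Functions of Noncooperative Games without Constant Rank: Sobolev Regularity and Sharp Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision-focused learning differentiates the equilibrium of a game with respect to its parameters. This is usually justified by a constant rank condition on the constraints, which is hard to enforce when the constraints are themselves learned. Without it the equilibrium need not be Lipschitz, and the known uniform estimate is Hölder continuity with exponent 1/2. What kind of function is the equilibrium then? We prove that, under Slater's condition, the solution function of a strongly monotone variational inequality with smooth convex constraints belongs to the Sobolev space $W^{1,2}$. The estimate does not depend on the number of players or constraints. A local version holds for nonconvex programs under Kojima's strong stability conditions. The space is exact: with one parameter, the uniform limits of solution functions with common constants are precisely the $W^{1,2}$ curves. We also determine the metric entropy. With $q$ contexts, $p$ actions and any number of constraints, it is of order $p\,\epsilon^{-q}$, as for Lipschitz maps. With $C^k$ data and a fixed number of constraints it is of order $\epsilon^{-2q/k}$, and the minimax excess risk is of order $n^{-k/(k+q)}$. Thus a learner can use exactly half of the smoothness of the data.

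**Keywords:** game theory, variational inequalities, sensitivity analysis, constraint qualifications, implicit gradients, metric entropy.

## 1. INTRODUCTION

Equilibria of games with continuous actions are described by variational inequalities (VIs). When the utilities and feasible sets depend on a context and on unknown parameters, the equilibrium is a function of both. This *solution function* can be fitted to observed play. Training it requires control of its derivative, and bounding its test error requires control of the size of its function class.

Al-Tawaha et al. (2023) develop this approach and ask which functions arise. For general VIs they assume the Mangasarian–Fromovitz (MFCQ), constant rank (CRCQ) and coherent orientation conditions. The solution function is then piecewise smooth (Luo et al., 1996; see also Ralph and Dempe, 1995), and they base a generalization bound on the entropy of smooth functions. CRCQ can fail, however, as soon as two active constraints become parallel at one parameter value. We ask what remains of the implicit gradient and of the covering numbers when CRCQ is dropped.

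Robinson (1982) showed that Lipschitz continuity is lost, even for a strongly convex quadratic program. Several weaker properties are known to survive. The solution is continuous (Kojima, 1980) and Hölder continuous with exponent 1/2 (Gfrerer, 1987; Yen, 1995). For $C^2$ strongly convex programs it is also pointwise Lipschitz and directionally differentiable; see the recent account of Mestres et al. (2023). Closest to our work, Ross and Witt Nyström (2020) prove that the argmin of a jointly semiconvex function with a strong convexity property is differentiable almost everywhere. These properties do not make the derivative integrable, and they do not allow the function to be recovered from it.

In the other direction, Baes et al. (2008) and Jin et al. (2023) show that solution functions represent or approximate very general maps when the constants of the problem are unrestricted. Jin et al. (2023) and Al-Tawaha et al. (2023) bound covering numbers by counting pieces, and the number of pieces can be exponential in the number of constraints.

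Our contributions are as follows.

- We prove that the solution function is in $W^{1,2}$, with explicit constants, under Slater's condition alone (Theorem 1). We prove a local version without convexity (Theorem 2). We are not aware of an earlier Sobolev or bounded variation estimate in either setting.
- We show that every $W^{1,2}$ curve is a limit of solution functions of quadratic programs with common constants (Theorem 3). Two examples show that the exponent 2 and the smoothness assumption are both sharp.
- We determine the metric entropy up to constant factors, both for arbitrarily many constraints and for $C^k$ data (Theorem 4). This gives the minimax rates (Theorem 5).
- We show that the implicit gradient computed from the optimality conditions is the weak derivative, and we bound its second moment (Proposition 1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For two points $x,x'$ and a map $g$, we put $\Delta x=x'-x$ and $\Delta g=g(x')-g(x)$. The space $W^{1,2}$ consists of the $L^2$ functions with a weak gradient in $L^2$; we always use continuous representatives. The positive constants $c$ and $C$ may change from line to line.

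## 2. PROBLEM FORMULATION

Let $x=(u,\omega)$ collect the context and the learning parameter. It ranges over a convex set $X\subseteq\mathbb R^r$ with nonempty interior. The joint action $y$ of the players lies in

$$Y_x=\{y\in Z:\ \theta_i(y,x)\le 0,\ i=1,\dots,N\},$$

where $Z\subset\mathbb R^p$ is a fixed compact convex set of diameter $D$. Constraints that do not depend on $x$, including linear equalities, can be placed in $Z$.

The map $F(y,x)$ stacks the gradients of the players' costs in their own actions. It need not be a gradient itself. The solution function $m$ is defined by

$$m(x)\in Y_x,\qquad \langle F(m(x),x),\,y-m(x)\rangle\ge0\quad\text{for all }y\in Y_x. \tag{1}$$

The case of one player is parametric convex optimization.

## 3. METHODOLOGY

**Assumption 1.** *The following hold for problem (1).*

*(a) $F$ is $L$-Lipschitz on $Z\times X$, satisfies $\|F\|\le B$, and is $\mu$-strongly monotone in $y$.*

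*(b) Each $\theta_i$ is continuous, convex in $y$ and differentiable in $x$. The gradient $\nabla_x\theta_i$ is $K$-Lipschitz on $Z\times X$, and $\|\nabla_x\theta_i\|\le G$.*

*(c) There is $\rho>0$ such that, for each $x$, some $y\in Z$ has $\theta_i(y,x)\le-\rho$ for all $i$.*

Under Assumption 1, problem (1) has exactly one solution (Facchinei and Pang, 2003). Set

$$\Lambda=\frac{BD}{\rho},\qquad \alpha=\frac{2\Lambda G}{\mu},\qquad \beta=\frac{2\Lambda K}{\mu}+\frac{(L+2\Lambda K)^2}{\mu^2}.$$

We do not track active sets. We work with the shadow price of the parameter,

$$w(x)=\sum_i\lambda_i(x)\nabla_x\theta_i(m(x),x),$$

where $\lambda(x)$ is any Lagrange multiplier. This vector may jump, but it is bounded. The next lemma shows that every fast movement of the equilibrium forces a monotone movement of $w$.

**Lemma 1.** *Under Assumption 1, $\|w\|\le\Lambda G$, and for all $x,x'\in X$,*

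$$\langle F(m(x),x),\Delta m\rangle-\langle w(x),\Delta x\rangle\ge-\Lambda K\|\Delta x\|\left(\|\Delta m\|+\tfrac12\|\Delta x\|\right). \tag{2}$$

*Moreover, the map $W(x)=\frac2\mu w(x)+\beta x$ satisfies*

$$\|\Delta m\|^2\le\langle\Delta W,\Delta x\rangle. \tag{3}$$

Expanding the square and using (3) gives

$$\|\Delta x\|^2+2\|\Delta m\|^2+\|\Delta W\|^2\le\|\Delta x+\Delta W\|^2. \tag{4}$$

So $m$ is always a Lipschitz function of $x+W(x)$, even when it is not a Lipschitz function of $x$.

These inequalities have classical relatives. Inequality (3) is a finite-difference analogue of the semidefiniteness relations of comparative statics (Silberberg, 1974), and it is close in spirit to elicited monotonicity (Rockafellar, 2019). The coordinate $x+W$ is that of Minty (1962). Ross and Witt Nyström (2020) also control an argmin through a subgradient of the value function. Our use of (3) is that it telescopes along lines.

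All proofs are in the appendices.

## 4. PROPERTIES OF THE SOLUTION FUNCTION

**Theorem 1.** *Let Assumption 1 hold.*

*(a) The solution function is absolutely continuous on every segment $\{x+te:0\le t\le\ell\}\subseteq X$ with $\|e\|=1$, and*

$$\int_0^\ell\Big\|\frac{d}{dt}m(x+te)\Big\|^2dt\le2\alpha+\beta\ell. \tag{5}$$

*(b) It belongs to $W^{1,2}(X')$ for every bounded open convex $X'\subseteq X$, and it is differentiable almost everywhere.*

The classical Hölder estimate follows from (5) by the Cauchy–Schwarz inequality. The numbers $p$, $r$ and $N$ do not appear in (5), and neither do the angles between constraints.

**Remark 1.** The proof also covers a matrix inequality $\Theta(y,x)\preceq0$ when the functions $v^T\Theta v$, $\|v\|=1$, satisfy Assumption 1. Indeed, a positive semidefinite multiplier gives a finite nonnegative combination of these functions.

**Remark 2.** Ross and Witt Nyström assume that $f(y,x)+\frac\kappa2\|x\|^2-\frac\sigma2\|y\|^2$ is finite and convex, with $\sigma>0$. Let $m(x)=\arg\min_y f(y,x)$, and let $w(x)$ be a subgradient of the convex function $\min_yf(y,x)+\frac\kappa2\|x\|^2$. Then $(-\sigma m(x),w(x))$ is a subgradient of the first function at $(m(x),x)$. Monotonicity of subgradients gives (3) with the locally bounded map $W=w/\sigma$. The proof of Theorem 1 therefore strengthens their conclusion to $m\in W^{1,2}_{\rm loc}$.

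We next drop convexity. Consider finitely many constraints $\theta_i\le0$ for $i\in I$ and $\theta_i=0$ for $i\in E$, with no set $Z$. A *KKT point* at $x$ is a feasible $y$ with a multiplier $\lambda$ such that

$$F+\sum_i\lambda_i\nabla_y\theta_i=0,\qquad \lambda_i\ge0\ \text{ and }\ \lambda_i\theta_i=0\quad(i\in I).$$

Write $H(\lambda)=\nabla_yF+\sum_i\lambda_i\nabla^2_{yy}\theta_i$.

**Assumption 2.** *The point $\bar y$ is a KKT point at $\bar x$. Near $(\bar y,\bar x)$, the map $F$ is $C^1$ and each $\theta_i$ is $C^2$. At $(\bar y,\bar x)$:*

*(a) MFCQ holds. That is, the vectors $\nabla_y\theta_i$, $i\in E$, are linearly independent, and some $v$ orthogonal to them has $\langle\nabla_y\theta_i,v\rangle<0$ for all active $i\in I$.*

*(b) For every multiplier $\lambda$, we have $v^TH(\lambda)v>0$ whenever $v\ne0$ is orthogonal to $\nabla_y\theta_i$ for all $i\in E$ and all $i\in I$ with $\lambda_i>0$.*

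**Theorem 2.** *Under Assumption 2, there are balls $Y_0$ and $X_0$ around $\bar y$ and $\bar x$ such that each $x\in X_0$ has at most one KKT point $m(x)$ in $Y_0$. On its domain, $m$ satisfies (3) with a bounded map $W$. Consequently, $m$ is in $W^{1,2}$ on every segment and every open ball contained in its domain.*

For a nonlinear program with a $C^2$ objective, Assumption 2 is Kojima's condition. It guarantees a KKT point near $\bar y$ for all $x$ near $\bar x$, depending continuously on $x$ (Kojima, 1980). Theorem 2 shows that this continuous solution always has a square-integrable weak derivative.

The next result shows that, along a line, nothing stronger than Theorem 1 holds uniformly.

**Theorem 3.** *For a curve $\gamma:[0,1]\to\mathbb R^p$, the following are equivalent.*

*(i) $\gamma\in W^{1,2}$.*

*(ii) $\gamma$ is the uniform limit of the first $p$ coordinates of solution functions $m_j:[0,1]\to\mathbb R^{p+1}$ of problems satisfying Assumption 1 with common constants $D,L,B,\mu,G,K,\rho$.*

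*In (ii), one can take $m_j(x)$ to be the projection of a fixed point onto a polyhedron $\{y:A_jy\le b_j+xc_j\}$.*

Each of these projections is piecewise affine, and hence Lipschitz. What is preserved as the number of pieces grows is exactly the finiteness of $\int\|m_j'\|^2$.

## 5. BOUNDS ON GENERALIZATION ERROR

In this section $x=u\in[0,1]^q$, and both the operator and the constraints are unknown. Let $Z$ be the ball of radius 2 about the origin of $\mathbb R^p$, with $p\ge2$, and fix $A\ge6$.

**Definition 1.** *Let $\mathcal H$ be the class of solution functions of all problems that satisfy Assumption 1 with $L=B=G=K=A$ and $\mu=\rho=1/A$, with any finite number of constraints.*

*For integers $k,N\ge2$, let $\mathcal H_{k,N}\subset\mathcal H$ be the subclass given by problems with at most $N$ constraints and $C^k$ data. The latter means that the $\theta_i$ and the components of $F$ are $C^k$ on $[-2,2]^p\times[0,1]^q$, with all partial derivatives of order $0$ to $k$ bounded by $A$.*

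### 5.1 Covering number bound

Let $\mathcal N_\infty(\epsilon,\cdot)$ be the covering number in the norm $\sup_u\|m(u)\|$. It bounds the empirical covering numbers for every sample.

**Theorem 4.** *The following hold for all sufficiently small $\epsilon$.*

*(a) With $c,C$ depending only on $A$ and $q$,*

$$c\,p\,\epsilon^{-q}\le\log\mathcal N_\infty(\epsilon,\mathcal H)\le C\,p\,\epsilon^{-q}.$$

*(b) With $c,C$ depending only on $A,q,p,k$ and $N$,*

$$c\,\epsilon^{-2q/k}\le\log\mathcal N_\infty(\epsilon,\mathcal H_{k,N})\le C\,\epsilon^{-2q/k}.$$

The best uniform Hölder exponent on $\mathcal H$ is 1/2, which alone would give only $\epsilon^{-2q}$. Part (a) shows that $\mathcal H$ has the entropy of the Lipschitz class, however many constraints and critical regions there are.

In (b), covering the data directly would give the exponent $2(p+q)/k$. Inequality (4) removes $p$, because it shows that the data matter only near a $q$-dimensional set.

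The lower bound in (b) uses quadratic programs with two constraints. Each has linearly independent constraint gradients, strict complementarity and a $C^\infty$ solution. Qualitative constraint qualifications therefore cannot restore the entropy $\epsilon^{-q/k}$ of a $C^k$ ball. A bound of that kind, as used in Theorem 2 of Al-Tawaha et al. (2023), needs a further quantitative assumption.

### 5.2 Generalization bound

Suppose that we observe $y_i=m(u_i)+\xi_i$ for $i=1,\dots,n$. The contexts $u_i\sim P$ and the errors $\xi_i\sim N(0,I_p)$ are all independent. Let $R(g)=\mathbb E\|g(u)-y\|^2$ be the risk on a new observation.

**Theorem 5.** *With the infimum taken over all estimators,*

$$\inf_{\hat m}\ \sup_{P,\ m\in\mathcal H_{k,N}}\mathbb E\big[R(\hat m)-R(m)\big]\asymp n^{-k/(k+q)}.$$

*Over $\mathcal H$ the rate is $n^{-2/(2+q)}$, with constants depending only on $A$, $p$ and $q$. The lower bounds hold for uniform $P$. The upper bounds are attained by minimizing the empirical prediction error over a finite net of the class.*

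The first rate is the classical rate $n^{-2s/(2s+q)}$ at smoothness $s=k/2$. The theorem is statistical, and we make no claim about the cost of computing the estimator.

## 6. ANALYSIS OF THE IMPLICIT GRADIENT

A differentiable equilibrium layer obtains its Jacobian from a linear system. Without CRCQ this system can be arbitrarily ill conditioned, and it depends on a choice of multiplier. Its output is nevertheless the weak derivative.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Suppose that $F$ is $C^1$, the $\theta_i$ are $C^2$, and $m$ takes values in the interior of $Z$. For every $x$ there is a multiplier whose support $J$ has linearly independent gradients $\nabla_y\theta_i$. For almost every $x$ and every such multiplier, $\nabla m(x)$ is the block $M$ of the unique solution of*

$$\begin{bmatrix}H(\lambda)&\nabla_y\theta_J^T\\ \nabla_y\theta_J&0\end{bmatrix}\begin{bmatrix}M\\ M'\end{bmatrix}=-\begin{bmatrix}\nabla_xF+\sum_{i\in J}\lambda_i\nabla^2_{yx}\theta_i\\ \nabla_x\theta_J\end{bmatrix}. \tag{6}$$

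*(b) Suppose that $X=\mathbb R^r$. For $\xi\sim N(0,I_r)$, every $x$ and every $\sigma>0$,*

$$\mathbb E\,\nabla m(x+\sigma\xi)=\nabla\,\mathbb E\,m(x+\sigma\xi),\qquad \mathbb E\|\nabla m(x+\sigma\xi)\|_F^2\le\beta r+\frac{\alpha\sqrt r}{\sigma}.$$

Thus the implicit gradient at a randomly perturbed parameter is an unbiased estimate of the smoothed Jacobian, and it has finite variance.

## 7. EXAMPLES: ONE PLAYER WITH TWO LINEAR CONSTRAINTS

We use a two-constraint variant of the example of Robinson (1982). Let $Z$ be the ball of radius 2, and set

$$F(y)=y-2e_2,\qquad\theta_\pm(y,x)=y_2-1\pm\big(a(x)y_1-b(x)\big), \tag{7}$$

where $|a|,|b|\le\frac12$. The origin is a Slater point with $\rho=\frac12$. If $a>0$ and $|b|\le a^2$, then

$$m=\frac ba\,e_1+e_2, \tag{8}$$

because the KKT conditions hold there with $\lambda_\pm=\frac12(1\mp b/a^2)$.

For constant $a$ and $b=x$, the solution moves a distance $a$ as $x$ crosses $[0,a^2]$. This shows that the Hölder exponent 1/2 cannot be improved, and that the constant term in (5) is needed.

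**Example 1 (the exponent 2 is sharp).** Take $X=[-\frac12,\frac12]^2$ and $b=x_2$. Let $a=e^{-1/x_1}$ for $x_1>0$, and $a=0$ otherwise. The data are $C^\infty$. By (8), $\partial m_1/\partial x_2=1/a$ on the set $|x_2|<a^2$. For every $s>2$,

$$\int_X\|\nabla m\|_F^s\,dx\ge\int_0^{1/2}2e^{(s-2)/x_1}dx_1=\infty.$$

**Example 2 (the Lipschitz condition on $\nabla_x\theta_i$ is sharp).** Take $X=[0,\frac12]$, $a=e^{-1/x}$ and $b=a^2\sin(1/a)$, with $a(0)=b(0)=0$. Then $m_1=a\sin(1/a)$, which has infinite variation.

Differentiation gives $|b'|\le2x^{-2}e^{-1/x}$ and $|b''|\le Cx^{-4}$. Use the first bound for $x\le1/\log(1/\delta)$ and the second for larger $x$. This shows that $b'$ has modulus of continuity $O(\delta\log^4(1/\delta))$. So $\nabla_x\theta_\pm$ is Hölder continuous with every exponent below 1, and the rest of Assumption 1 holds. Yet $m$ is not even in $W^{1,1}$.

## 8. CONCLUSION AND FUTURE DIRECTIONS

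We studied solution functions of VIs when no rank condition is placed on the constraints. The findings are as follows.

- The solution function has a square-integrable weak derivative, and the usual implicit gradient computes it. Higher moments can be infinite.
- With one parameter, the limits of solution functions with common constants are exactly the $W^{1,2}$ curves.
- Arbitrarily many constraints cost no more entropy than the Lipschitz class. Two nearly parallel constraints already cost half of the smoothness of the data.

Two questions remain open. With several parameters, membership in $W^{1,2}$ is necessary but not sufficient, and we do not have an intrinsic description of the class. We also do not know the optimal dependence on $N$ in Theorem 4(b).

## Appendix A. PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

Let $y=m(x)$ and $y'=m(x')$. The point $y$ minimizes the linear function $\langle F(y,x),\cdot\rangle$ over $Y_x$. By Slater's condition there is a multiplier $\lambda\ge0$ with

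$$\langle F(y,x),v-y\rangle+\sum_i\lambda_i\theta_i(v,x)\ge0\quad\text{for all }v\in Z. \tag{A.1}$$

Taking $v$ to be the Slater point gives $\sum_i\lambda_i\le\Lambda$. Hence $\|w\|\le\Lambda G$.

By feasibility of $y'$ and Assumption 1(b),

$$0\ge\theta_i(y',x')\ge\theta_i(y',x)+\langle\nabla_x\theta_i(y,x),\Delta x\rangle-K\|\Delta m\|\|\Delta x\|-\tfrac K2\|\Delta x\|^2.$$

Multiply by $\lambda_i$, sum over $i$, and use (A.1) with $v=y'$. This gives (2).

Now add (2) to the same inequality with $x$ and $x'$ exchanged:

$$\langle F(y',x')-F(y,x),\Delta m\rangle\le\langle\Delta w,\Delta x\rangle+2\Lambda K\|\Delta m\|\|\Delta x\|+\Lambda K\|\Delta x\|^2.$$

The left side is at least $\mu\|\Delta m\|^2-L\|\Delta m\|\|\Delta x\|$. Also,

$$(L+2\Lambda K)\|\Delta m\|\|\Delta x\|\le\frac\mu2\|\Delta m\|^2+\frac{(L+2\Lambda K)^2}{2\mu}\|\Delta x\|^2.$$

Combining these bounds and multiplying by $2/\mu$ gives (3). □

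## Appendix B. PROOFS OF SECTION 4

We use four classical facts.

- **Riesz.** If $\sum_j\|g(t_{j+1})-g(t_j)\|^2/(t_{j+1}-t_j)\le S$ for every partition of an interval, then $g$ is absolutely continuous and $\int\|g'\|^2\le S$.
- **Mignot (1976).** A monotone map on an open subset of $\mathbb R^r$ is differentiable almost everywhere.
- **Stepanov.** A map is differentiable at almost every point at which it is pointwise Lipschitz.
- **Hardy–Littlewood.** The uncentered maximal operator is bounded on $L^2(\mathbb R)$.

### B.1 Proof of Theorem 1

Let $0=t_0<\dots<t_J=\ell$ and $x_j=x+t_je$. By (3),

$$\sum_j\frac{\|m(x_{j+1})-m(x_j)\|^2}{t_{j+1}-t_j}\le\sum_j\langle W(x_{j+1})-W(x_j),e\rangle=\langle W(x_J)-W(x_0),e\rangle\le2\alpha+\beta\ell. \tag{B.1}$$

Riesz's criterion gives (a).

The map $m$ is bounded, and it is continuous by (3). Apply (a) on the lines parallel to each axis and use Fubini's theorem. Then $m$ is absolutely continuous on these lines and has partial derivatives in $L^2(X')$. Hence $m\in W^{1,2}(X')$.

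Finally, (3) shows that $W$ is monotone, so $W$ is differentiable almost everywhere. At each such point, (3) makes $m$ pointwise Lipschitz. Stepanov's theorem completes the proof. □

### B.2 Proof of Theorem 2

Write $z=(y,x)$ and $\bar z=(\bar y,\bar x)$. The multipliers of KKT points near $\bar z$ are uniformly bounded. Otherwise, normalizing and passing to a limit would give a vanishing nontrivial combination of the active gradients at $\bar z$, with nonnegative coefficients on $I$. This contradicts MFCQ.

For a KKT pair $(z,\lambda)$, put $w=\sum_i\lambda_i\nabla_x\theta_i(z)$. We claim that, for some large integer $j$, any two KKT pairs $(z,\lambda)$ and $(z',\lambda')$ with $z,z'$ within $1/j$ of $\bar z$ satisfy

$$\tfrac1j\|\Delta y\|^2\le\langle\Delta w,\Delta x\rangle+j\|\Delta x\|^2. \tag{B.2}$$

The claim proves the theorem. Taking $\Delta x=0$ gives uniqueness. Choosing one multiplier for each $x$ gives (3) with the bounded map $W=jw+j^2x$. The argument of B.1 then applies.

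Suppose that (B.2) fails for every large $j$, and choose violating pairs for each $j$. Along a subsequence, $\lambda$ and $\lambda'$ converge to multipliers at $\bar z$. The average $\bar\lambda$ of the two limits is also a multiplier, because the multiplier set is convex.

By feasibility and complementarity,

$$S:=-\sum_i\big(\lambda_i\theta_i(z')+\lambda_i'\theta_i(z)\big)=\sum_{i\in I}(\lambda_i+\lambda_i')\,|\theta_i(z')-\theta_i(z)|\ge0.$$

At $z$, the function $\sum_i\lambda_i\theta_i$ has value $0$ and gradient $(-F(z),w)$. Expand it to second order about $z$, expand $\sum_i\lambda_i'\theta_i$ about $z'$, and add. As $j\to\infty$,

$$-S=\langle F(z')-F(z),\Delta y\rangle-\langle\Delta w,\Delta x\rangle+\sum_i\bar\lambda_i\,\Delta z^T\nabla^2\theta_i(\bar z)\Delta z+o(\|\Delta z\|^2).$$

Since $F$ is $C^1$, this gives, with $H$ evaluated at $\bar z$,

$$\langle\Delta w,\Delta x\rangle=S+\Delta y^TH(\bar\lambda)\Delta y+O(\|\Delta x\|\|\Delta z\|)+o(\|\Delta z\|^2). \tag{B.3}$$

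In particular $\langle\Delta w,\Delta x\rangle\ge-C\|\Delta z\|^2$. The failure of (B.2) then yields $(j-C)\|\Delta x\|^2<(C+1)\|\Delta y\|^2$. So $\Delta y\ne0$ and $\|\Delta x\|=o(\|\Delta y\|)$. Pass to a subsequence on which $\Delta y/\|\Delta y\|$ tends to a unit vector $v$.

Divide (B.3) by $\|\Delta y\|^2$ and use the failure of (B.2) again:

$$S/\|\Delta y\|^2+v^TH(\bar\lambda)v\le o(1).$$

Hence $v^TH(\bar\lambda)v\le0$ and $S=O(\|\Delta y\|^2)$.

For $i\in I$ with $\bar\lambda_i>0$, the formula for $S$ now gives $\theta_i(z')-\theta_i(z)=O(\|\Delta y\|^2)$. For $i\in E$ this difference is zero. Dividing by $\|\Delta y\|$ shows that $\langle\nabla_y\theta_i(\bar z),v\rangle=0$ in both cases. This contradicts Assumption 2(b). □

### B.3 Proof of Theorem 3

The bound (B.1) passes to pointwise limits, so (ii) implies (i).

Now let $\gamma\in W^{1,2}$. Let $g$ be the uncentered maximal function of $\|\gamma'\|$, extended by zero outside $[0,1]$. Translating and rescaling the actions preserves (ii) and the form of the problems. We may therefore assume that $\|\gamma\|\le\frac12$ and $\int_0^1g^2\le\frac1{24}$.

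*Step 1: a convex function that dominates the curve.* Define $V$ by

$$V(0)=1,\qquad V'(0)=0,\qquad V''=3g^2+\tfrac18.$$

Then $0\le V'\le\frac14$ and $1\le V\le\frac54$. Between $s$ and $t$ we have $g\ge\|\gamma(s)-\gamma(t)\|/|s-t|$. Taylor's formula with integral remainder gives

$$\delta(s,t):=V(s)-V(t)-V'(t)(s-t)\ge\tfrac32\|\gamma(s)-\gamma(t)\|^2+\tfrac1{16}(s-t)^2.$$

*Step 2: lifting the curve.* Put

$$\Gamma(t)=\Big(\gamma(t),\sqrt{V(t)^2-\|\gamma(t)\|^2}\Big),\qquad \nu_t=\Gamma(t)/V(t).$$

Then $\|\Gamma\|=V$ and $\|\nu_t\|=1$. On the convex set $\{\|\gamma\|\le\frac12,\ V\ge1\}$, the function $(V,\gamma)\mapsto\sqrt{V^2-\|\gamma\|^2}$ has squared gradient norm at most $5/3<2$. Thus

$$\|\Gamma(s)-\Gamma(t)\|^2\le3\|\gamma(s)-\gamma(t)\|^2+\tfrac18(s-t)^2\le2\delta(s,t).$$

Using $2V(s)V(t)\le V(s)^2+V(t)^2$ and $V(t)\ge1$, we obtain

$$V(s)-\langle \nu_t,\Gamma(s)\rangle\le\frac{\|\Gamma(s)-\Gamma(t)\|^2}{2V(t)}\le\delta(s,t). \tag{B.4}$$

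*Step 3: the programs.* Let $T_j=\{0,1/j,\dots,1\}$, and let $m_j(x)$ minimize $\frac12\|y\|^2$ subject to

$$\theta_t(y,x):=V(t)+V'(t)(x-t)-\langle \nu_t,y\rangle\le0\qquad(t\in T_j).$$

By (B.4), $\Gamma(x)$ is feasible for every $x$. So $\|m_j\|\le\frac54$, and we may take $Z$ to be the ball of radius 2. If $x\in T_j$, the constraint with $t=x$ forces $\|y\|\ge V(x)=\|\Gamma(x)\|$. Hence $m_j=\Gamma$ on $T_j$.

The last coordinate of $\nu_t$ is at least $\sqrt3/2$. By convexity of $V$,

$$\theta_t(2e_{p+1},x)\le V(x)-\sqrt3<-\tfrac25.$$

Assumption 1 therefore holds for every $j$ with $D=4$, $L=\mu=1$, $B=2$, $G=\frac14$, $K=0$ and $\rho=\frac25$. By (3) the $m_j$ are equicontinuous, so they converge uniformly to $\Gamma$. □

## Appendix C. PROOFS OF SECTION 5

### C.1 Proof of Theorem 4(a)

The upper bound encodes points and approximate supporting hyperplanes at all dyadic scales. It adapts the ideas of Dudley (1974) and Bronshtein (1976) for convex bodies to the graph of $m$. All constants depend only on $A$ and $q$.

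*Step 1: supporting functions.* For a problem in the class, define

$$z(u)=(m(u),u),\qquad\nu(u)=\big(F(z(u)),-w(u)\big),\qquad\tau(u)=(z(u),\nu(u)),$$

and let $\varphi_u(z)=\langle\nu(u),z-z(u)\rangle$. Inequality (2) implies

$$\varphi_u(z(u'))\ge-C\|\Delta u\|\|\Delta z\|. \tag{C.1}$$

Since $\varphi_u(z(u'))+\varphi_{u'}(z(u))=-\langle\Delta\nu,\Delta z\rangle$, it follows that

$$|\varphi_u(z(u'))|\le C\|\Delta\tau\|^2. \tag{C.2}$$

*Step 2: a tree of nets.* By (4), $\tau(u)$ is a $C$-Lipschitz function of $u+W(u)$, which lies in a ball of radius $C$ in $\mathbb R^q$. Put $h_j=2^{-j}$. For each $j\ge0$, choose a list of $M_j=\lceil Ch_j^{-q}\rceil$ contexts, with repetitions allowed, whose $\tau$-values form an $h_j$-net of the range of $\tau$. Call these contexts the nodes of level $j$.

Give each node of level $j\ge1$ a parent at level $j-1$, at $\tau$-distance at most $h_{j-1}$. Order the levels in turn so that the parent indices are nondecreasing. There are then at most $2^{M_j+M_{j-1}}$ possible parent maps at level $j$.

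*Step 3: the code.* Fix, independently of the problem, a maximal $h_j$-separated set in $\mathbb R^{2(p+q)}$. For each node $u$ of level $j$, record:

- a point $(\hat z,\hat\nu)$ of this set within $h_j$ of $\tau(u)$;
- a number $\hat a\in h_j^2\mathbb Z$ within $h_j^2$ of $\varphi_u(\hat z)$.

For all $z$,

$$|\varphi_u(z)-\hat a-\langle\hat\nu,z-\hat z\rangle|\le h_j^2+h_j\|z-\hat z\|. \tag{C.3}$$

Each record of level 0 has at most $e^{Cp}$ possible values, because $\|\tau\|\le C$.

Now let $u$ be a node of level $j\ge1$ with parent $u'$. Its recorded point is within $5h_j$ of the parent's, which leaves at most $11^{2(p+q)}$ choices. By (C.2),

$$\varphi_u(\hat z)-\varphi_{u'}(\hat z)=\langle\nu(u)-\nu(u'),\hat z-z(u)\rangle-\varphi_{u'}(z(u))=O(h_j^2).$$

By (C.3), the parent's record and $\hat z$ determine $\varphi_{u'}(\hat z)$ up to $O(h_j^2)$. So there are at most $C$ choices for $\hat a$.

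The code consists of all parent maps and records up to a level $J$. With $h=h_J$, the number of codes is at most

$$\exp\Big(Cp\sum_{j\le J}M_j\Big)\le\exp(Cp\,h^{-q}).$$

*Step 4: decoding.* Take two problems with the same code, and mark the second with tildes. Fix $u$, and put $z=z(u)$, $\tilde z=\tilde z(u)$ and $d=\|\tilde m(u)-m(u)\|$.

Choose a node $u_i$ of level $J$ with $\|\tau(u_i)-\tau(u)\|\le h$. The node $\tilde u_i$ with the same index in the second problem has $\|\tilde\tau(\tilde u_i)-\tau(u)\|\le3h$. So (C.1), applied to the second problem, gives

$$\tilde\varphi_{\tilde u_i}(\tilde z)\ge-Ch(h+d).$$

The two nodes have the same record. Applying (C.3) to both gives $\varphi_{u_i}(\tilde z)\ge-Ch(h+d)$. Also $\varphi_{u_i}(z)\le Ch^2$ by (C.2). Subtract, and replace $\nu(u_i)$ by $\nu(u)$ at a cost of at most $hd$:

$$\langle F(z),\tilde m(u)-m(u)\rangle\ge-Ch(h+d).$$

By symmetry, $\langle\tilde F(\tilde z),m(u)-\tilde m(u)\rangle\ge-Ch(h+d)$, and some node $u_l$ of the first problem has $\|\tau(u_l)-\tilde\tau(u)\|\le3h$. The latter gives

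$$\|\tilde F(\tilde z)-F(\tilde z)\|\le\|\tilde F(\tilde z)-F(z(u_l))\|+L\|z(u_l)-\tilde z\|\le Ch.$$

Strong monotonicity now yields

$$\mu d^2\le\langle F(\tilde z)-F(z),\tilde m(u)-m(u)\rangle\le Ch(h+d).$$

Hence $d\le Ch$. Choosing one function for each code, with $h$ of order $\epsilon$, proves the upper bound.

*Lower bound.* Taking $F=y-\gamma(u)$ and $\theta_1\equiv-1$ shows that $\mathcal H$ contains every 1-Lipschitz map $\gamma$ into the unit ball. Divide $[0,1]^q$ into $h^{-q}$ cubes of side $h$, with centers $u_i$, and let

$$\gamma(u)=\sum_iv_i\,\big(h/2-\|u-u_i\|\big)_+.$$

Let each $v_i$ range over a $\frac12$-separated set of $2^p$ points in the unit ball. This gives $2^{ph^{-q}}$ such maps, at mutual distance at least $h/4$. □

### C.2 Proof of Theorem 4(b)

*Upper bound.* We apply the coding of Kolmogorov and Tikhomirov (1959) to the data, but only along the graph of $m$. Add constraints $\theta_i\equiv-1$ so that there are exactly $N$.

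Divide $[-2,2]^p\times[0,1]^q$ into closed cubes of side $h$, where $1/h$ is an integer. By (4), the graph of $m$ meets at most $Ch^{-q}$ of them. The graph is connected. A depth-first search therefore visits exactly these cubes in a walk of length at most $Ch^{-q}$, in which consecutive cubes touch. There are at most $\exp(Ch^{-q})$ such walks.

Let $f$ be a constraint function or a component of $F$. At the center $\zeta$ of each cube of the walk, record the integers

$$\big\lfloor\partial^\kappa f(\zeta)/h^{k-|\kappa|}\big\rfloor,\qquad|\kappa|\le k-1.$$

There are at most $Ch^{-C}$ possible records at the first cube. By Taylor's theorem, the record at one cube determines $\partial^\kappa f$ at the next center up to $Ch^{k-|\kappa|}$. This leaves at most $C$ choices at each further step. The total number of codes is at most $\exp(Ch^{-q})$.

If two problems have the same code, their data differ by at most $Ch^k$ on the cubes of the walk. These cubes contain both graphs. Fix $u$, and let $y=m(u)$ and $\tilde y=\tilde m(u)$. Then $\theta_i(\tilde y,u)\le Ch^k$, so (A.1) gives

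$$\langle F(y,u),\tilde y-y\rangle\ge-Ch^k.$$

In the same way, $\langle\tilde F(\tilde y,u),y-\tilde y\rangle\ge-Ch^k$. Add these inequalities, and use $\|F(\tilde y,u)-\tilde F(\tilde y,u)\|\le Ch^k$ and $\|\tilde y-y\|\le4$. We obtain $\mu\|\tilde y-y\|^2\le Ch^k$. Taking $h$ of order $\epsilon^{2/k}$ proves the bound.

*Lower bound.* Fix a nonzero $\psi\in C_c^\infty((0,1)^q)$ whose partial derivatives of order $0$ to $k$ are bounded by $1/(2q)$. Let $h=1/j$ with $j\ge2$. For a binary vector $s$ indexed by $\iota\in\{0,\dots,j-1\}^q$, use problem (7) with

$$a=h^{k/2},\qquad b_s(u)=h^k\sum_\iota s_\iota\,\psi(u/h-\iota).$$

These problems satisfy Definition 1, and $|b_s|\le a^2/2$. By (8), the solution $m_s$ has first coordinate $h^{k/2}\sum_\iota s_\iota\psi(u/h-\iota)$, and its other coordinates are constant. With $d_H$ the Hamming distance,

$$\int\|m_s-m_{s'}\|^2du=h^{k+q}\|\psi\|_{L^2}^2\,d_H(s,s'). \tag{C.4}$$

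For $j^q\ge8$, the Varshamov–Gilbert lemma gives at least $2^{j^q/8}$ vectors at mutual Hamming distance at least $j^q/8$. The corresponding solutions are $ch^{k/2}$-separated in $L^2$, and hence in the uniform norm. Take $h$ of order $\epsilon^{2/k}$. □

### C.3 Proof of Theorem 5

Write $\|g-m\|_P^2=\int\|g-m\|^2dP$. This equals $R(g)-R(m)$.

*Upper bounds.* Let $\mathcal G$ be a uniform $\epsilon$-net inside the class, as constructed above, and let $\hat m$ be the least squares estimator over $\mathcal G$. Put

$$Q_i(g)=\|g(u_i)-y_i\|^2-\|m(u_i)-y_i\|^2.$$

The Gaussian moment generating function gives

$$\mathbb E\big[e^{-Q_i(g)/4}\mid u_i\big]=e^{-\|g(u_i)-m(u_i)\|^2/8}.$$

Since $\|g-m\|\le4$ and $e^{-t}\le1-t/3$ on $[0,2]$, we have $\mathbb Ee^{-Q_i(g)/4}\le e^{-\|g-m\|_P^2/24}$. Therefore

$$\mathbb E\sum_{g\in\mathcal G}\exp\Big(\frac n{24}\|g-m\|_P^2-\frac14\sum_iQ_i(g)\Big)\le|\mathcal G|.$$

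Keep the term $g=\hat m$ and apply Jensen's inequality. Because $\hat m$ minimizes $\sum_iQ_i$ over the net, $\mathbb E\sum_iQ_i(\hat m)\le n\epsilon^2$. Hence

$$\mathbb E\|\hat m-m\|_P^2\le6\epsilon^2+\frac{24\log|\mathcal G|}{n}.$$

Apply Theorem 4 with $\epsilon^2\asymp n^{-k/(k+q)}$ for $\mathcal H_{k,N}$, and with $\epsilon^2\asymp n^{-2/(2+q)}$ for $\mathcal H$.

*Lower bounds.* Let $P$ be uniform, and take the family $m_s$ of C.2 with $j=\lceil n^{1/(k+q)}\rceil+1$. By (C.4), changing one bit of $s$ changes the law of the sample by a Kullback–Leibler divergence of

$$\tfrac n2h^{k+q}\|\psi\|^2_{L^2}\le1.$$

The loss is additive over the $j^q$ cubes. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives a minimax risk of at least $c\,j^qh^{k+q}=c\,h^k$. The bound for $\mathcal H$ follows from $\mathcal H_{2,2}\subset\mathcal H$. □

## Appendix D. PROOFS OF SECTION 6

### D.1 Proof of Proposition 1

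(a) Since $m(x)$ is interior to $Z$, the vector $-F$ lies in the cone generated by the active gradients. Carathéodory's theorem for cones gives a multiplier with linearly independent support $J$. We have $v^TH(\lambda)v\ge\mu\|v\|^2$ for all $v$, so the matrix in (6) is nonsingular.

Fix $J$, and consider all such triples $(x,m(x),\lambda_J)$ with $x$ interior to $X$. By the implicit function theorem, near each triple the solutions of

$$F+\sum_{i\in J}\lambda_i\nabla_y\theta_i=0,\qquad\theta_J=0$$

form the graph of a $C^1$ map $x\mapsto(y^l(x),\lambda^l(x))$. Its Jacobian solves (6). By the Lindelöf property, countably many of these graphs cover all the triples.

Two Sobolev functions have equal gradients almost everywhere on the set where they agree. So $\nabla m=\nabla y^l$ almost everywhere on $\{m=y^l\}$. Discarding these null sets for all $l$ and $J$ proves the claim.

(b) Let $\pi$ be the density of $x+\sigma\xi$. The map $w$ is bounded. It is measurable, because $W$ is continuous almost everywhere. By (3) and a change of variables, for $t>0$,

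$$\int\frac{\|m(v+te_j)-m(v)\|^2}{t^2}\,\pi(v)\,dv\le\beta+\frac2\mu\int w_j(v)\,\frac{\pi(v-te_j)-\pi(v)}t\,dv.$$

Let $t\to0$, using Fatou's lemma on the left and dominated convergence on the right. Summing over $j$ gives

$$\int\|\nabla m\|_F^2\,\pi\le\beta r-\frac2\mu\int\langle w,\nabla\pi\rangle\le\beta r+\frac{\alpha\,\mathbb E\|\xi\|}{\sigma}\le\beta r+\frac{\alpha\sqrt r}\sigma.$$

In particular, $\pi\nabla m$ is integrable. On each line parallel to an axis, $m\pi$ is locally absolutely continuous and vanishes at infinity. Integration by parts gives $\int\pi\,\partial_jm=-\int m\,\partial_j\pi$. The right side equals $\partial_j\,\mathbb E\,m(x+\sigma\xi)$. □
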